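# The Price of Forbidding Storage for Inflow-Dependent Transit Times on Prescribed Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhler, Langkau, and Skutella convert solutions of their time-expanded relaxation into flows over time with inflow-dependent transit times, losing a factor of 2 for step functions. The resulting flow may wait at intermediate nodes. We show that no constant factor is possible without waiting when $k$ commodities must follow prescribed routes. For step functions, forbidding intermediate storage can increase the optimal time horizon by a factor of $k/18$, and it never increases it by more than $2k$. The same bounds hold for the gap between the relaxation and the storage-free optimum. Moreover, this optimum is NP-hard to approximate within $k^{1-\epsilon}$. The lower bounds hold in series-parallel networks of polynomial size whose transit times take only the values $q$ and $q+1$, for any fixed $q\ge 1$. With constant transit times, by contrast, forbidding storage costs at most a factor of 2.

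**Subject classifications:** Networks/graphs: flow algorithms, multicommodity. Analysis of algorithms: computational complexity.

## 1 Introduction

A route guidance system can tell drivers which way to take and when to depart. It can hardly ask them to park at an intersection until a schedule calls for them. Algorithms for flows over time nevertheless often rely on such *storage* at intermediate nodes. It is therefore important to know how much is lost when storage is forbidden.

*Constant transit times.* Here the answer is well understood. For one source and one sink, the temporally repeated flows of Ford and Fulkerson [4] are optimal and never wait. For several commodities the quickest flow problem is NP-hard [6], and storage can help. Fleischer and Skutella [3] show that it helps by at most a factor of 2 and give a storage-free $(2+\epsilon)$-approximation algorithm. Groß and Skutella [5] prove that the bound of 2 on the speed-up is tight.

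*Inflow-dependent transit times.* In the model of Köhler, Langkau, and Skutella [8], the transit time of an arc is a non-decreasing function of its current inflow rate. They relax this model to a network with constant transit times, the *bow graph*, whose time expansion is the *fan graph*. For step functions they round a quickest $s$-$t$-flow in the bow graph at the cost of a factor of 2. They also propose the fan graph for problems with several commodities and with costs. Hall, Langkau, and Skutella [7] prove NP-hardness and, with storage allowed, obtain an FPTAS for quickest multicommodity flows with bounded cost.

The rounded flow in [8] uses storage for a simple reason. While the inflow of an arc is building up or dying down, flow travels faster than planned, and it then waits until it is back on schedule. Since this concerns only the beginning and the end of the flow, one might expect that a more careful choice of departure rates removes the waiting at constant cost.

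*Results.* We show that this is false if every commodity has a *prescribed route*. This is the setting of departure time control on given routes. It is also a special case of the bounded-cost problem with commodity-dependent cost coefficients: charge each commodity for the arcs off its route and set the budget to zero. For $k$ commodities on prescribed routes and transit times given by step functions, we prove the following.

1. The worst-case speed-up through storage lies between $k/18$ and $2k$. So does the worst-case gap between the bow graph and the storage-free optimum (Theorems 1 and 2).
2. A storage-free $2k$-approximation can be computed in polynomial time, while approximation within $k^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ (Theorems 1 and 3).
3. Even a single temporally repeated $s$-$t$-flow cannot always be made storage-free by rescheduling flow on its $k$ paths, unless a factor $\Omega(k)$ is lost (Corollary 1).

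The upper bounds follow easily from [8], and the lower bounds are the contribution of this paper. They hold even if the relative variation of every transit time is arbitrarily small. We are not aware of an earlier super-constant lower bound on the speed-up through storage, or on the approximability of quickest flows, in this model. Our proofs do not cover free route choice.

*The idea.* For indivisible packets, Busch, Magdon-Ismail, Mavronicolas, and Spirakis [1] relate bufferless routing on given paths to graph coloring. We borrow their idea of representing adjacency by shared arcs. For divisible flow this alone achieves nothing, since all commodities can run simultaneously at rate $1/2$. Our task is to use flow-dependent transit times to rule out such fractional rates.

Every feasible static flow is a feasible steady state, so no obstruction can be found in the middle of a long uniform stream. We find one at its front. A *trap* creates an irregularity at the front of any two long uniform streams of fractional rate and amplifies it until a capacity is exceeded. *Filters*, analyzed by a potential argument of the energy-increment type, force any flow of high throughput that uses fractional rates to contain such streams.

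Section 2 fixes the model and proves the upper bounds. The network is built in Section 3 and analyzed in Section 4. Section 5 derives the lower bounds, and Section 6 discusses their scope.

## 2 Preliminaries

*Basic definitions and notation.* Every arc $e$ of a directed graph has a capacity $u_e$ and a transit time function $\tau_e$, which is a non-negative, non-decreasing, left-continuous step function. Commodity $i\in[k]:=\{1,\dots,k\}$ has a demand $D_i>0$ and a route $P_i$, a simple path from its source to its sink.

A flow over time with horizon $T$ consists of measurable inflow rates $f_{e,i}:[0,T)\to\mathbb R_{\ge0}$ that vanish for $e\notin P_i$ and satisfy $f_e:=\sum_i f_{e,i}\le u_e$. Flow entering $e$ at time $\theta$ leaves it at time $\theta+\tau_e(f_e(\theta))$. At an inner node of $P_i$, the amount of commodity $i$ that has departed by any time is at most the amount that has arrived. The flow is *storage-free* if equality always holds. All flow must reach its sink before time $T$.

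We write $T^+$ and $T^0$ for the infimum of the horizons in which all demands can be met with and without storage, respectively.

*The bow graph.* Let $\tau_e$ have breakpoints $x_1<\dots<x_l=u_e$ and values $\tau_1<\dots<\tau_l$. In the bow graph of [8], flow entering $e$ may choose among these transit times, provided that the rate choosing $\tau_j$ or less is at most $x_j$ for each $j$. Let $T^B$ be the optimal horizon in this relaxation, again with prescribed routes. Then $T^B\le T^+\le T^0$.

We use the following result [8, Section 4.1]: for a single commodity, there is a temporally repeated flow with inflow-dependent transit times that meets the demand within time $2T^B$.

**Theorem 1.** *For $k$ commodities on prescribed routes, a storage-free flow that meets all demands within time $2kT^B$ can be computed in polynomial time.*

*Proof.* If commodity $i$ is alone and is sent at a constant rate $x$, it needs no storage and takes time $D_i/x+\sum_{e\in P_i}\tau_e(x)$. The best feasible $x$ is one of the breakpoints on $P_i$. On a path, a temporally repeated flow is exactly such a constant-rate flow. The quoted result, applied to $P_i$, therefore bounds the best time by $2T^B$. Send the commodities one after another. □

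## 3 A Network That Rules Out Fractional Rates

Let $\Gamma$ be an undirected graph on the vertex set $[k]$, with $k\ge6$, and let $q\ge1$ be an integer. We construct a network with one commodity for each vertex of $\Gamma$.

### 3.1 Stages and Packets

The network has nodes $v_0,\dots,v_m$, and all commodities travel from $v_0$ to $v_m$. The *stage* between two consecutive nodes consists of two parallel arcs, a *main arc* and a *bypass*. The commodities in a specified set $J$ use the main arc, and the others use the bypass. The bypass has capacity $k$ and constant transit time $q+1$. There are two kinds of stages.

- In a *step* $(J,c)$, the main arc has capacity $k$. Its transit time is $q$ for rates up to $c$ and $q+1$ for larger rates.
- In a *gate* $J$, the main arc has capacity $1$ and constant transit time $q+1$.

The last $k$ stages are the gates $\{1\},\dots,\{k\}$.

Consider a storage-free flow with horizon $T>qm$, and fix $\xi\in[0,1)$. If commodity $i$ passes node $v_r$ at time $\xi+t+r(q+1)$ at rate $x>0$, where $t\in\mathbb Z$, we say that there is an *$i$-packet* of *size* $x$ at *position* $t$. Smaller positions are said to lie *ahead*. Since all transit times are integral, flow conservation gives the following description.

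**Observation 1.** *For almost every $\xi$, the packets evolve as follows. A gate moves no packet. In a step $(J,c)$, the packets of $J$ at position $t$ advance to $t-1$ if their total size is at most $c$, and all other packets stay. Packets of the same commodity that meet at a position merge into one packet, whose size is the sum of their sizes.*

Packets never split, so the final gates imply that **no packet ever has size greater than 1**. At each node, all packets lie within $H=H(\xi)$ consecutive positions, where $H(\xi)$ is the number of points of $\xi+\mathbb Z$ in $[0,T)$. Note that $H\ge m$ and $\int_0^1H(\xi)\,d\xi=T$. We fix a value of $\xi$ as in Observation 1 until the end of Section 4.

A *sweep* $(J,c,\ell)$ consists of $\ell$ consecutive steps $(J,c)$. With respect to a sweep, a position is *heavy* if its packets from $J$ have total size greater than $c$. It is *light* if this total lies in $(0,c]$.

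**Observation 2.**

*(i) In a sweep $(J,c,\ell)$, heavy positions stay in place and remain heavy. The packets of $J$ at a light position $t$ are absorbed by the nearest heavy position in $[t-\ell,t)$ if there is one. Otherwise they end at $t-\ell$.*

*(ii) If $t$ is light after the sweep, then no position in $(t,t+\ell]$ is heavy.*

*(iii) The content of position $t$ after any $\ell$ steps depends only on the previous contents of $[t,t+\ell]$.*

### 3.2 The Trap

Set
$$\gamma:=\frac1{4k},\qquad L:=2k+14,\qquad \Lambda:=4kL,$$
and let $A$ be the set of multiples of $\gamma/2$ in $[3\gamma,1/2)$. Take commodities $i\ne j$, an integer $1\le p\le 2k$, and $a,b\in A$. With $c:=a+b$ and $W:=(L-7)p$, the *trap* $(i,j,p,a,b)$ is the following sequence of sweeps:

1. $(\{i,j\},\,c,\,2p)$;
2. $(\{j\},\,3/4,\,p)$;
3. $(\{i,j\},\,c-2\gamma,\,p)$;
4. $(\{i\},\,3/4,\,2p)$;
5. $(\{i,j\},\,c-2\gamma,\,p)$;
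6. $(\{i\},\,a+\gamma,\,W)$, followed by $(\{j\},\,b+\gamma,\,W)$.

The trap has at most $\Lambda$ steps, and all its thresholds are less than 1. The next lemma assumes nothing about the finitely many packets outside the stated interval.

**Lemma 1.** *Suppose that, at the entrance of the trap, the packets of $i$ and of $j$ in $[0,Lp]$ lie exactly at $0,p,\dots,Lp$. Suppose also that these $i$-packets have sizes in $(a,a+\gamma]$ and these $j$-packets have sizes in $(b,b+\gamma]$. Then some packet has size greater than 1 at the exit.*

*Proof.* We ignore all other commodities. Call an $i$-packet *normal* if its size is in $(a-\gamma,a+\gamma]$, and *oversized* if it is larger. The same terms apply to $j$ with $b$ in place of $a$. A *pair* is a normal $i$-packet and a normal $j$-packet at the same position. Since $a,b\ge3\gamma$, the following facts hold.

- Two normal packets of one commodity merge into an oversized packet.
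- In sweeps 3 and 5, a pair is heavy and a single normal packet is light. In sweeps 2 and 4, normal packets are light.
- A position with total size greater than $c$ and no oversized packet holds a pair.

*The given stream remains regular.* Sweeps 1–5 have $7p$ steps in total. By Observation 2(iii), when we determine their effect on $[0,W]$, we may pretend that the given pattern continues indefinitely beyond $Lp$. On the non-negative positions, sweeps 1, 3, and 5 then move nothing, and sweeps 2 and 4 shift one commodity by a multiple of $p$. Hence
$$\text{after sweep 5 there is no oversized packet in }[0,W].\tag{1}$$
Similarly, sweep 1 leaves the positions $0,p,\dots,(L-2)p$ unchanged.

*An oversized packet appears at the front.* Let $z\le0$ be the smallest multiple of $p$ such that, after sweep 1, each of $z,z+p,\dots,0$ is heavy and has no oversized packet. Then all of $z,z+p,\dots,(L-2)p$ hold pairs. For $0\le s\le5p$, let $I_s:=[z-2p,\,z+3p-s]$. We claim that, for some $s$, the interval $I_s$ contains an oversized packet $s$ steps after the end of sweep 1.

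Suppose not. By Observation 2(ii), every occupied position of $I_0$ is heavy after sweep 1, so it holds a pair. By the minimality of $z$, position $z-p$ is therefore empty. Packets in $I_{s+1}$ come from $I_s$. Thus all packets in these intervals are normal, and no two of them merge. In particular, during sweeps 3 and 5 pairs stay, while single packets advance without being absorbed.

Denote the packets at $z+rp$ after sweep 1 by $i_r$ and $j_r$. They move as follows, where a blank entry is not needed.

| after sweep | $z-2p$ | $z-p$ | $z$ | $z+p$ |
|---|---|---|---|---|
| 1 | | empty | $i_0,j_0$ | $i_1,j_1$ |
| 2 | | $j_0$ | $i_0,j_1$ | $i_1,j_2$ |
| 3 | $j_0$ | empty | $i_0,j_1$ | $i_1,j_2$ |
| 4 | $i_0,j_0$ | $i_1$ | | |

All these movements take place within the intervals $I_s$. In sweep 5, the single packet $i_1$ is absorbed by a pair, at the latest on reaching $z-2p$. This is a merge, and the claim follows.

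*The oversized packet grows.* By the claim, after sweep 5 some commodity $h\in\{i,j\}$ has an oversized packet in $[z-7p,z+3p]$. By (1), its position is negative. Let $t^*\ge z-7p$ be the largest negative position of an oversized $h$-packet. Then $(t^*,t^*+W]$ contains no oversized $h$-packet.

The interval $[t^*+7p,t^*+W]$ contains at least $L-14=2k$ multiples of $p$, all of them in $[z,(L-2)p]$. After sweep 1, each held an $h$-packet of size greater than $2\gamma$. After sweep 5 this flow, whose total size exceeds $4k\gamma=1$, lies in $(t^*,t^*+W]$. The final sweep for $h$ gathers all of it at $t^*$. □

### 3.3 The Filter

An occupied position is called a *slot*, and its *weight* $F(t)\le k$ is the total size of its packets. Let $1/\eta$ and $w$ be positive integers, to be chosen below. The *filter* consists of the sweeps $([k],c,w)$ for $c=2,\,2+\eta,\dots,\,k-\eta$, in this order. Let $C:=(k-2)/\eta$ be their number.

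The thresholds divide the weights into the *classes* $(0,2],(2,2+\eta],\dots,(k-\eta,k]$. A *break* is a pair of consecutive slots that belong to different classes or are more than $w$ apart.

**Lemma 2.** *At the exit of a filter there are at most $\beta:=4CH/w$ breaks.*

*Proof.* Fix a threshold $c$, and record for each slot, in order, whether its weight exceeds $c$. After the sweep with threshold $c$, a light slot and a heavy successor are more than $w$ apart. The recorded word therefore changes its letter at most $2H/w+1\le3H/w$ times, where we use $H\ge m\ge w$.

Later sweeps preserve the order of the slots and let only slots of weight greater than $c$ absorb others. They thus only delete letters, which does not increase the number of changes. Summing over $c$ and adding at most $H/w$ long distances gives the bound. □

### 3.4 The Complete Network

A *probe* $(i,d)$ is the sweep $(\{i\},3/4,d)$. A *round* consists of an *action*, which is a probe or a trap, followed by a filter. The *test* $(i,j,p,a,b)$ consists of five rounds with the actions
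$$\text{probe }(j,1),\quad\text{probe }(i,1),\quad\text{probe }(i,p),\quad\text{probe }(i,p+1),\quad\text{trap }(i,j,p,a,b).$$
Every action has at most $\Lambda$ steps and moves at most two commodities.

A *block* consists of a gate $\{i,j\}$ for every edge of $\Gamma$, followed by the tests for all $i<j$, $1\le p\le2k$, and $a,b\in A$. Let $n\le80k^5$ be the number of rounds in a block, and set
$$\eta:=\frac{\gamma}{24n\Lambda},\qquad R:=\frac\Lambda\eta,\qquad N:=24k^2R,\qquad w:=10Nn\Lambda C.$$

The network $\mathcal N(\Gamma,q)$ consists of one filter, then $N$ blocks, and then the $k$ final gates. We have $C=O(k^9)$, $N=O(k^{12})$, and $w=O(k^{28})$. Hence $m=O(NnCw)=O(k^{54})$.

## 4 The Throughput of Storage-Free Flows

We show that in some block most slots pass through all rounds essentially unchanged. Such slots cannot carry two packets of intermediate size, since these would spring a trap.

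### 4.1 Few Slots Are Disturbed

Consider a round, and let $J$ be the set of commodities moved by its action. The packets enter the round as they left a filter, so Lemma 2 applies at both its entrance and its exit.

A slot $t$ at the entrance is *large* if $F(t)>4$. Its *core* consists of its packets outside $J$ and has total size greater than 2. The core stays in place during the action and moves as a whole in the filter. Let $\sigma(t)$ be the slot that contains it at the exit.

**Observation 3.** *Let $t<t'$ be consecutive large slots that do not form a break. The first sweep of the filter gathers at $t$ exactly the flow that lies in $[t,t')$ after the action. Afterwards, $t$ and $t'$ are again consecutive slots.*

Indeed, $t$ and $t'$ are heavy for the threshold 2. The positions between them hold only packets of $J$, so none of them is heavy.

Let $X$ be the set of large slots, and let $\mu:=|X|-|\sigma(X)|$.

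**Lemma 3.** *The sum of $\mu$ over all rounds is at most $kH/2$.*

*Proof.* We use the potential $\Phi:=\sum_t\max\{F(t)-4,0\}$, which lies between $0$ and $kH$.

Suppose a large slot has $\Lambda$ predecessors and there is no break among these $\Lambda+1$ slots. Since 4 is a class boundary, all of them are large. The action advances each packet by at most $\Lambda$ positions. By Observation 3, all flow of the slot therefore ends in $\sigma(X)$.

At most $\Lambda(\beta+1)$ large slots do not satisfy this assumption, and each loses at most 2 units to slots outside $\sigma(X)$. Thus the potential $\Phi'$ at the exit satisfies
$$\Phi'\ \ge\ \sum_{t\in X}F(t)-2\Lambda(\beta+1)-4(|X|-\mu)\ =\ \Phi+4\mu-2\Lambda(\beta+1).$$
By the choice of $w$,
$$\beta+1\le\frac{5CH}{w}=\frac{H}{2Nn\Lambda}.\tag{2}$$
Gates do not change $\Phi$. Summing over the $Nn$ rounds gives $4\sum\mu\le kH+H\le 2kH$. □

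We *mark* a slot $t$ at the entrance of a round if at least one of the following holds:

- (a) it is the first or the last slot, or it belongs to a break;
- (b) it is large, and $\sigma(t)=\sigma(t')$ for another large slot $t'$;
- (c) it is large, and $\sigma(t)$ belongs to a break at the exit;
- (d) one of its packets merges with another packet during the round.

**Lemma 4.** *In some block, the total number of marked slots over all rounds is at most $4kH/N$.*

*Proof.* In one round, rule (a) marks at most $2\beta+2$ slots and rule (b) at most $2\mu$. Rule (c) marks at most $2\beta$ further slots. Rule (d) marks at most twice as many slots as the number of packets decreases in the round. There are at most $kH$ packets initially. By (2) and Lemma 3, the total over the network is at most $H+kH+2kH\le4kH$. □

A slot is *calm* in a round if it is large and neither it nor any of the $R$ slots on either side of it is marked. By rule (a), these neighbors exist.

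**Lemma 5.** *Let $t_0$ be calm, and number the slots around it consecutively as $\dots<t_{-1}<t_0<t_1<\dots$. Then the following statements hold, where $|r|\le R$.*

*(i) The slot $\sigma(t_r)$ consists exactly of the flow that lies in $[t_r,t_{r+1})$ after the action.*

*(ii) The slots $\sigma(t_{-R}),\dots,\sigma(t_R)$ are consecutive and have the same distances as $t_{-R},\dots,t_R$.*

*(iii) The weight of $\sigma(t_r)$ differs from that of $t_r$ by at most $3\eta$.*

*Proof.* By (a), the slots $t_{-R-1},\dots,t_{R+1}$ lie in one class and contain no break. Observation 3 describes them after the first sweep of the filter. From then on, a slot can combine only with a neighboring slot, and (b) excludes this for $t_{-R},\dots,t_R$. This proves (i) and shows that the slots remain consecutive.

Their weights are final after the first sweep and, by (c), lie in one class. In every sweep of the filter they are therefore all heavy or all light, which proves (ii).

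During the action, at most $2\Lambda$ units of flow leave $[t_{-R},t_{R+1})$ and at most $2\Lambda$ units enter it. The average weight of the $2R+1$ slots thus changes by at most $2\Lambda/(2R+1)\le\eta$. Both before and after the round, all their weights exceed 2 and lie in one class, so they are within $\eta$ of their average. This gives (iii). □

### 4.2 Undisturbed Slots Are Almost Integral

Fix a block as in Lemma 4. A slot at its entrance is *good* if its weight exceeds 5 and the slot and its successive images under $\sigma$ are calm in all $n$ rounds.

**Lemma 6.** *At most $H/(2k)$ slots of weight greater than 5 are not good.*

*Proof.* Follow such a slot to the first round in which its image is not calm. By Lemma 5(iii), this image has weight greater than $5-3\eta n>4$. It is therefore large and at most $R$ slots away from a marked slot. By (b), different slots have different images up to this point. Hence there are at most $(2R+1)\cdot4kH/N\le H/(2k)$ such slots. □

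**Lemma 7.** *Let $t_0$ be a good slot whose successor is at distance $p\le2k$. Then $t_0$ holds at most one packet with size in $(1/k,1/2]$.*

*Proof.* Suppose that $t_0$ holds such packets of commodities $i<j$, with sizes $x$ and $y$. By Lemma 5(ii), we may identify the slots $t_{-R},\dots,t_R$ with their images throughout the block. In each round, the two packets advance by at most $\Lambda$ slots. They therefore stay among $t_{-n\Lambda},\dots,t_0$, and by (d) they keep their sizes.

Since $4\gamma<x,y\le1/2$, there are $a,b\in A$ with
$$[x-\gamma/4,\,x+\gamma/4]\subseteq(a,a+\gamma],\qquad[y-\gamma/4,\,y+\gamma/4]\subseteq(b,b+\gamma].$$
We show that the trap in the test $(i,j,p,a,b)$ is sprung. We use repeatedly that a round with a probe moves only the probed commodity between slots. By Lemma 5(iii), it changes the amount of that commodity in each $t_r$ by at most $3\eta$.

*The sizes are nearly constant.* Let $x_r$ be the amount of commodity $i$ in $t_r$ just before the probe $(i,1)$ of this test. Put $\hat x_r:=x_r$ if $x_r\le3/4$, and $\hat x_r:=0$ otherwise. By Lemma 5(i), this round replaces $x_r$ by $x_r-\hat x_r+\hat x_{r+1}$. Hence $|\hat x_{r+1}-\hat x_r|\le3\eta$.

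Since $\hat x_r=x$ for some $r\in[-n\Lambda,0]$, we obtain
$$|\hat x_r-x|\le3\eta(n+1)\Lambda\qquad\text{for }0\le r\le\Lambda.$$
In particular, these $\hat x_r$ are positive and thus equal to $x_r$. The three probes of $i$ add an error of at most $9\eta$, and
$$3\eta(n+1)\Lambda+9\eta\le6\eta n\Lambda=\gamma/4.$$
So at the entrance of each of these probes and of the trap, each of $t_0,\dots,t_\Lambda$ holds an $i$-packet whose size is within $\gamma/4$ of $x$. The same argument, applied to the probe $(j,1)$, gives $j$-packets within $\gamma/4$ of $y$ at the entrance of the trap.

*The slots are equally spaced.* Let $0\le r<L$ and $d\in\{p,p+1\}$. The content of $[t_r,t_{r+1})$ after the probe $(i,d)$ depends only on the slots $t_r,\dots,t_{r+d}$. Since $r+d\le\Lambda$, all of them hold light $i$-packets. Thus $t_r$ receives the $i$-packets of precisely those $t_s$ with
$$t_r\le t_s-d<t_{r+1}.\tag{3}$$
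These packets and their sum all have sizes within $\gamma/4$ of $x$. Hence exactly one $s$ satisfies (3).

Assume that $t_{r+1}-t_r=p$, as is the case for $r=0$. For $d=p$, the index $r+1$ satisfies (3). The index $r+2$ therefore does not, and so $t_{r+2}-t_{r+1}\ge p$. For $d=p+1$, no index $s\le r+1$ satisfies (3). Some $s\ge r+2$ therefore does, and so $t_{r+2}-t_{r+1}\le p$. By induction, $t_r=t_0+rp$ for $0\le r\le L$.

Up to a translation, the hypothesis of Lemma 1 now holds at the entrance of the trap. It yields a packet of size greater than 1, which is impossible. □

For a nonempty set $S\subseteq[k]$, let $\alpha(S)$ be the maximum size of a subset of $S$ that is independent in $\Gamma$.

**Lemma 8.** *A storage-free flow in $\mathcal N(\Gamma,q)$ with horizon $T$ delivers a total of at most $6\alpha(S)\,T$ units of the commodities in $S$.*

*Proof.* If $T\le qm$, nothing is delivered. Otherwise, fix $\xi$ as above and count the packets at the entrance of the chosen block.

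At most $H/(2k)$ slots are counted in Lemma 6, and at most $H/(2k)$ slots have a successor at distance greater than $2k$. Together these slots have weight at most $H$.

Every other slot has weight at most 5 or satisfies the hypothesis of Lemma 7. In the second case, its packets of size greater than $1/2$ form an independent set, because of the gates of the block. Its packets of size at most $1/k$ sum to at most 1, and there is at most one further packet. So the slot carries at most $\alpha(S)+3/2$ units from $S$.

In either case the slot carries at most $5\alpha(S)$ units from $S$. The packets of $S$ thus have total size at most $6\alpha(S)H(\xi)$. Integrating over $\xi\in[0,1)$ completes the proof. □

## 5 Lower Bounds for Quickest Flows

We give every commodity in $\mathcal N(\Gamma,q)$ the demand $\Delta:=(q+1)m$. This number also bounds the transit time of every route. Let $\chi(\Gamma)$ denote the chromatic number of $\Gamma$.

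**Lemma 9.** *We have $T^+\le3\Delta$ and $T^0\le2\Delta\,\chi(\Gamma)$.*

*Proof.* With storage, send all commodities at rate $1/2$ during $[0,2\Delta)$. Whenever flow crosses a stage in time $q$, let it wait for one time unit. All commodities then enter each stage simultaneously. A gate is used by at most two of them, so all capacities are respected.

Without storage, send the commodities of one color class at rate 1 during a common interval of length $\Delta$. Every gate is used by at most one of them. In a step with $J=[k]$, they all have the same transit time. Every other step has a threshold less than 1, so any flow on its main arc takes time $q+1$, as on the bypass. The commodities therefore stay synchronized without waiting, and they finish within time $2\Delta$. Send the color classes one after another. □

**Theorem 2.** *For all integers $k\ge6$ and $q\ge1$, there is an instance with $k$ commodities on prescribed routes such that*
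$$T^0\ \ge\ \frac k{18}\,T^+\ \ge\ \frac k{18}\,T^B.$$
*The network is a path with doubled arcs, it has $O(k^{54})$ arcs, and all transit times take values in $\{q,q+1\}$.*

*Proof.* Let $\Gamma$ be the complete graph. Lemma 8 with $S=[k]$ gives $k\Delta\le6T^0$, and Lemma 9 gives $T^+\le3\Delta$. □

All routes in this instance have the same source and the same sink. Moreover, Lemma 8 bounds the total flow regardless of how it is distributed among the routes. Since the first flow in the proof of Lemma 9 is temporally repeated, we obtain a statement about a single commodity.

**Corollary 1.** *For every $k\ge6$, there is a temporally repeated $s$-$t$-flow with inflow-dependent transit times on $k$ paths with the following property. Every storage-free flow of the same value that is composed of flows along these paths has a time horizon at least $k/18$ times as large.*

For the last result we use a theorem of Zuckerman [9], which derandomizes a result of Feige and Kilian [2]: for every $\epsilon>0$, it is NP-hard to approximate the chromatic number of a graph with $k$ vertices within $k^{1-\epsilon}$.

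**Theorem 3.** *Fix $\epsilon>0$ and an integer $q\ge1$. For $k$ commodities on prescribed routes, it is NP-hard to approximate $T^0$ within a factor of $k^{1-\epsilon}$. This holds even if the network is a path with doubled arcs and all transit times take values in $\{q,q+1\}$.*

*Proof.* The instance $\mathcal N(\Gamma,q)$ can be constructed in polynomial time. Put $\rho:=6T^0/\Delta$. By Lemma 8, every nonempty $S\subseteq[k]$ satisfies $\alpha(S)\ge|S|/\rho$, and in particular $\rho\ge1$.

Repeatedly removing a maximum independent set therefore exhausts $\Gamma$ after at most $\rho\ln k+1\le\rho(1+\ln k)$ removals. Together with Lemma 9, this gives
$$\frac{\chi(\Gamma)}{6(1+\ln k)}\ \le\ \frac{T^0}{\Delta}\ \le\ 2\chi(\Gamma).$$
An approximation of $T^0$ within $k^{1-\epsilon}$ thus yields an approximation of $\chi(\Gamma)$ within $12(1+\ln k)\,k^{1-\epsilon}$. For large $k$, this is at most $k^{1-\epsilon/2}$. □

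## 6 Concluding Remarks

On prescribed routes, Theorems 1 and 2 determine both the speed-up through storage and the storage-free gap of the bow graph up to a constant factor. By Theorem 3, no other efficiently solvable relaxation can do substantially better, unless P = NP. In terms of $k$, sending the commodities one at a time is essentially the best guarantee available.

In terms of the number $|E|$ of arcs, we obtain a speed-up of $\Omega(|E|^{1/54})$ and hardness of approximation within $|E|^{1/55}$. We have not tried to optimize these exponents.

The proof uses two assumptions in an essential way. The first is that transit times may jump. The jumps can be arbitrarily small relative to the transit times, but we make no claim about continuous functions. The second is that routes are prescribed, since an unrestricted flow in our network could simply use the bypass arcs. We leave open whether storage-free $s$-$t$-flows with free route choice always come within a constant factor of the bow graph bound. Corollary 1 shows that a proof of this cannot simply reschedule an arbitrary temporally repeated flow on its given paths.
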